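\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}

\newcommand{\XX}{{\mathfrak X}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\title[Markovian stick-breaking priors for contingency tables]{On the exponential sample size needed by Markovian stick-breaking priors for contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lippitt and Sethuraman \cite{LS} showed that Markovian stick-breaking priors are consistent on a fixed finite space. They proposed one such prior for contingency tables, joining by an edge any two cells which differ in one factor. We ask how far consistency extends when the number $k$ of factors, each with $q$ levels, grows with the sample size $n$, with $k=o(n)$.

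Suppose the prior strength is $o(n)$ and the factors form $m\to\infty$ i.i.d. blocks with a fixed non-product law $p$. If $(\log n)/m\to R$, the posterior of a block margin concentrates at an explicit point, given by an information constrained transport problem. This point equals $p$ if and only if $R$ is at least the entropy of $p$. At $R=0$, covariances between factors are multiplied by exactly $2/3$. Thus $q^{(1-\epsilon)k}$ observations can fail to recover a single two-way margin, while $n\gg kq^k$ always suffices. For certain laws with structural zeros, an exponential lower bound holds for every edge weight, even one chosen from the data. Finally, for latent classes with distinct positive diversities, a fixed edge weight and $\log n\ll k$, the one-way margins converge to those of the least diverse class, however rare it is.
\end{abstract}

\maketitle

\section{Introduction}

Let $S=\{1,\ldots,q\}$ with $q\ge2$, and let $\XX=S^k$ be the set of cells of a contingency table with $k$ factors. Given $n$ independent observations from a law $\eta$ on $\XX$, one often wants only a few margins of $\eta$, such as the joint law of two factors. For this purpose the size of the table need not matter. Under a Dirichlet prior of total mass $\theta$, the posterior probability of any set of cells has mean within $\theta/n$ of its empirical frequency, and variance at most $1/n$. So each margin of fixed order is recovered once $\theta=o(n)$, whatever the value of $k$.

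A Dirichlet prior, however, has no notion of similar cells. The Markovian stick-breaking measures of Dietz, Lippitt and Sethuraman \cite{DLS}, which arose as occupation laws of inhomogeneous Markov chains (cf. \cite{DS}, \cite{BC}), supply one: their atoms are the successive states of a Markov chain. Lippitt and Sethuraman \cite{LS} developed these measures as priors. They computed the posterior moments, and deduced consistency on a fixed finite space from full support and a theorem of Freedman \cite{Freedman}. For contingency tables, they suggested the chain which changes one factor at a time, at a rate $w$, and noted that each one-way margin then has a Dirichlet$(w,\ldots,w)$ prior \cite[Section 4]{LS}.

The aim of this article is to find how many observations this prior needs before its consistency takes effect. We let $k$ grow with $n$, keeping $k=o(n)$. In Theorem \ref{thm_main}, for prior strength $o(n)$ and factors forming $m$ i.i.d. blocks with law $p$, we identify the posterior limit of a block margin for every value of $R=\lim(\log n)/m$. Unless $p$ is a product law, the limit is correct exactly when $R$ reaches the entropy $H(p)$. Together with an upper bound valid for all data (Proposition \ref{prop_dense}), this shows that the worst-case sample size for one two-way margin has the same exponential order $q^k$ as the whole table (Corollary \ref{cor_size}).

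Two further results show the extent of the failure. Theorem \ref{thm_latent} concerns latent class models with distinct positive class diversities. There, for instance when $w$ is fixed and $\log n\ll k\ll n$, even the one-way margins are lost, although their priors are Dirichlet. Theorem \ref{thm_tuning} shows, for block laws whose support contains no two adjacent cells, that no choice of $w$ restores consistency below the entropy threshold. We know of no earlier results on Markovian stick-breaking posteriors with a growing number of factors.

The prior and the limiting objects are defined in Section \ref{sec_def}, and the results are stated in Section \ref{sec_results}. Section \ref{sec_use} gives examples and relates the results to the literature. The main proofs are in Sections \ref{sec_proof} and \ref{sec_proof2}.

\section{Definition of the contingency table prior and its limits}
\label{sec_def}

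We write $d(x,y)$ for the number of coordinates in which $x$ and $y$ differ, $\|\cdot\|$ for the $\ell^1$ norm, $H$ for entropy and $\KL$ for relative entropy, with natural logarithms. Distances between laws are measured in $\|\cdot\|$.

\begin{defi}[Table prior \cite{LS}]
Let $w>0$ and $\theta=wk(q-1)$. Let $G$ be the generator on $\XX$ with $G_{xy}=w$ if $d(x,y)=1$, $G_{xx}=-\theta$, and all other entries zero. Let $(T_j)_{j\ge1}$ be the Markov chain with kernel $Q=I+G/\theta$ and uniform initial law, and let $(X_j)_{j\geq 1}$ be i.i.d. Beta$(1,\theta)$, independent of the chain. The table prior, with edge weight $w$ and strength $\theta$, is the law of
$$\nu=\sum_{j\ge1}X_j\prod_{i<j}(1-X_i)\,\delta_{T_j}.$$
\end{defi}

The data $Y_1,\ldots,Y_n$ are i.i.d. with law $\eta$. We use $\PP,\EE$ for their distribution, and say that an event holds with high probability (whp) if its $\PP$-probability tends to $1$. We use $\Pi_n,\E_n$ for posterior probability and expectation in the model where the $Y_i$ are i.i.d. $\nu$ given $\nu$. Limits are taken as $n\to\infty$, possibly along a subsequence. The number $q$ is fixed, while $k$, $w$ and $\eta$ may depend on $n$. Our usual assumption is
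\begin{equation}
\label{A}
k/n\to0\quad\text{and}\quad\theta/n\to0.
\end{equation}
When $w$ is fixed, the two conditions coincide.

\begin{defi}[Block margins]
Let $r\ge1$ be fixed and $k=rm$. Write $x\in\XX$ as $(x^1,\ldots,x^m)$ with blocks $x^b\in S^r$, and let $\nu^b$ be the law of $x^b$ under $\nu$. For a law $p$ on $S^r$, we write $\nu^1\rightsquigarrow p$ if $\E_n\|\nu^1-p\|\to0$ in $\PP$-probability.
\end{defi}

The posterior limit is built in two steps from a fixed law $p$ on $S^r$. For a law $\pi$ on $S^r\times S^r$, put
$$\bar d(\pi)=\sum_{x,y}\pi(x,y)d(x,y),\qquad \mathcal I(\pi)=\KL(\pi\,|\,p\otimes p).$$
We call $\pi$ a coupling if both its marginals are $p$. In that case $\mathcal I(\pi)=2H(p)-H(\pi)$ is the mutual information.

\begin{defi}[Constrained coupling]
For $R\in[0,\infty]$, let $\pi_R$ minimize $\bar d(\pi)$ over couplings with $\mathcal I(\pi)\le R$, and let $D(R)=\bar d(\pi_R)$.
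\end{defi}

This is the transport problem of Cuturi \cite{Cuturi}; see also Bai, Wu and \"Ozg\"ur \cite{BWO}. The minimizer is unique, by Proposition \ref{prop_coupling} below. As $\mathcal I$ is convex and $\bar d$ is linear, $D$ is convex, and so continuous on $(0,\infty)$.

\begin{defi}[Crossover]
\label{def_cross}
Draw $(x,y)$ from a law $\pi$ on $S^r\times S^r$, and independently $U$ uniform on $[0,1]$. Given these, put each of the $r$ coordinates in a set $A$ independently with probability $U$. Then $\Phi(\pi)$ is the law of the point which agrees with $y$ on $A$ and with $x$ off $A$.
\end{defi}

\section{Results on margins, sample size, and latent classes}
\label{sec_results}

We begin with the posterior limit for independent blocks.

\begin{theorem}
\label{thm_main}
Fix a law $p$ on $S^r$ and let $\eta=p^{\otimes m}$. Suppose that \eqref{A} holds, $m\to\infty$, and $(\log n)/m\to R\in[0,\infty]$. Then
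$$\nu^1\rightsquigarrow\Phi(\pi_R).$$
Moreover, $\Phi(\pi_R)=p$ if and only if $R\ge H(p)$ or $p$ is the product of its one-way margins.
\end{theorem}

The convergence is proved in Section \ref{sec_proof}. The second assertion is part of the next proposition. The form \eqref{sinkhorn} of the minimizer is standard \cite{Cuturi}, and the entropy argument is of a kind familiar from recombination models (cf. \cite{CS}).

\begin{prop}
\label{prop_coupling}
The minimizer $\pi_R$ is unique and symmetric, and $\mathcal I(\pi_R)=\min\{R,H(p)\}$. We have $\Phi(\pi_R)=p$ if and only if $R\ge H(p)$ or $p$ is a product law.
\end{prop}

\begin{proof}
If $R\ge H(p)$, the diagonal coupling is feasible and is the only one of zero cost, so all the claims hold. Let $R<H(p)$.

For $\lambda\ge0$, the strictly convex function $\mathcal I+\lambda\bar d$ has a unique minimizer $\pi^\lambda$ among couplings, which is continuous in $\lambda$ by compactness. Here $\pi^0=p\otimes p$. As $\lambda\bar d(\pi^\lambda)\le H(p)$, the coupling $\pi^\lambda$ tends to the diagonal one as $\lambda\to\infty$. Hence $\mathcal I(\pi^\lambda)=R$ for some $\lambda$. Any coupling with $\mathcal I\le R$ and $\bar d\le\bar d(\pi^\lambda)$ also minimizes $\mathcal I+\lambda \bar d$, and so equals $\pi^\lambda$. Thus $\pi_R=\pi^\lambda$ is unique, and therefore symmetric.

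Since $t\log t$ has slope $-\infty$ at $0$, the coupling $\pi_R$ is positive on $(\supp p)^2$. Lagrange multipliers and symmetry now give a probability vector $f$, with the same support as $p$, such that
\begin{equation}
\label{sinkhorn}
\pi_R(x,y)\ \propto\ f(x)f(y)e^{-\lambda d(x,y)},\qquad x,y\in S^r.
\end{equation}

Suppose $p$ is a product law. The product over $l\le r$ of the laws of $(x_l,y_l)$ under $\pi_R$ is then a coupling with the same cost and no less entropy. By uniqueness it is $\pi_R$. Given $A$, the crossover point therefore has law $p$.

Conversely, suppose $\Phi(\pi_R)=p$. Let $\pi_R^A$ be the image of $\pi_R$ when $x$ and $y$ exchange their coordinates in $A$. Let $\bar\pi$ be its average over the random set $A$ of Definition \ref{def_cross}. As $A$ and $A^c$ have the same law, both marginals of $\bar\pi$ are $\Phi(\pi_R)=p$. Also $\bar d(\bar\pi)=\bar d(\pi_R)$, and $H(\bar\pi)\ge H(\pi_R)$ by concavity. So $\bar\pi=\pi_R$, and strict concavity forces $\pi_R^A=\pi_R$ for every $A$. By \eqref{sinkhorn},
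$$f(x)f(y)=f(y_A,x_{A^c})f(x_A,y_{A^c}).$$
Summing over $y$ shows that $x_A$ and $x_{A^c}$ are independent under $f$, for every $A$. Then $f$ factorizes over the coordinates, and hence so do $\pi_R$ and $p$.
\end{proof}

When the sample size is subexponential in $k$, the limit is very simple.

\begin{corr}
\label{cor_twothirds}
In Theorem \ref{thm_main}, suppose $\log n=o(k)$. Let $l\neq l'$ be factors in the first block, with margins $p_l,p_{l'}$ and joint law $p_{ll'}$. Then the posterior of their joint law concentrates at
$$\tfrac23\,p_{ll'}+\tfrac13\,p_l\otimes p_{l'}.$$
In particular, the covariance of a function of factor $l$ with a function of factor $l'$ is multiplied by $2/3$.
\end{corr}

\begin{proof}
Here $\pi_0=p\otimes p$, and the set $A$ separates $l$ from $l'$ with probability $\int_0^12u(1-u)\,du=1/3$.
\end{proof}

In the other direction, the posterior follows the data once the occupied cells contain, on average, many more than $k$ observations. The next statement is deterministic, and is proved in Section \ref{sec_proof}.

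\begin{prop}
\label{prop_dense}
Consider any sequence of data sets of size $n$, with empirical law $\hat\eta$ and $L$ occupied cells. If $\theta/n\to0$ and $kL/n\to0$, then
$\sup_{B\subseteq\XX}\E_n|\nu(B)-\hat\eta(B)|\to0$.
\end{prop}

\begin{corr}
\label{cor_size}
Assume \eqref{A}.
\begin{enumerate}
\item If $n/(kq^k)\to\infty$, then $\E_n|\nu(B)-\eta(B)|\to0$ in probability, for all laws $\eta$ and sets $B$, both of which may depend on $n$.
\item For each $\epsilon\in(0,1)$ there is a strictly positive law $p$ on $S^2$ such that, if $k=2m$, $\eta=p^{\otimes m}$ and $n\le q^{(1-\epsilon)k}$, then $\nu^1\rightsquigarrow p$ fails.
\end{enumerate}
\end{corr}

\begin{proof}
The first part follows from Proposition \ref{prop_dense}, since $L\le q^k$ and $\Var\hat\eta(B)\le1/n$. For the second, take a positive non-product $p$ so close to uniform that $H(p)>2(1-\epsilon)\log q$. Apply Theorem \ref{thm_main} along a subsequence on which $(\log n)/m$ converges.
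\end{proof}

In Theorem \ref{thm_main}, the one-way margins of the limit are still correct. This is not so for a mixed population. Define the diversity of a law $p$ on $S$ as $1-\sum_up(u)^2$, the chance that two draws from it differ.

\begin{theorem}
\label{thm_latent}
Fix $N\ge2$, positive weights $\omega_1,\ldots,\omega_N$ summing to $1$, and laws $p_1,\ldots,p_N$ on $S$ with diversities $0<g_1<\cdots<g_N$. Let $r=1$ and $\eta=\sum_h\omega_hp_h^{\otimes k}$. Suppose that \eqref{A} holds, $\log n=o(k)$, and $k\log(n/\theta)=o(n)$. Then
$$\nu^1\rightsquigarrow p_1.$$
\end{theorem}

For fixed $w$, the asymptotic assumptions say only that $\log n\ll k\ll n$. The true margin is $\sum_h\omega_hp_h$, whereas the limit does not depend on the weights.

One might hope to remove the bias with a larger $w$, or by learning $w$ from the data. Our last result places no restriction on $\theta$.

\begin{theorem}
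\label{thm_tuning}
Fix a law $p$ on $S^r$ whose support contains no two points at distance $1$, and let $\eta=p^{\otimes m}$. Suppose $k/n\to0$ and $\limsup(\log n)/m<H(p)$. Then there is $c>0$ such that whp
$$\inf_{w>0}\ \frac1m\sum_{b=1}^m\E_n\big[\nu^b(S^r\setminus\supp p)\big]\ \ge\ c.$$
\end{theorem}

The bound thus holds for any data-dependent $w$. It also holds under any hyperprior on $w$, as the posterior is then a mixture of the posteriors for fixed $w$. Theorems \ref{thm_latent} and \ref{thm_tuning} are proved in Section \ref{sec_proof2}.

\section{On use of the prior in sparse tables}
\label{sec_use}

It is classical that full support does not ensure consistency on an infinite space. See Freedman \cite{Freedman}; Freedman and Diaconis \cite{FD}, where mixtures of tail-free and of Dirichlet priors are considered; and Linero \cite{Linero} for a recent elementary example. Robins and Ritov \cite{RR} showed, in models with coarsened data, that likelihood-based inference on a low-dimensional quantity can suffer from the dimension of the rest of the model. Our results are in the same spirit, with fully observed multinomial data.

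There are also several other priors for large tables. For instance, see Dunson and Xing \cite{DX}, where mixtures of product laws are used; Zhou, Bhattacharya, Herring and Dunson \cite{ZBHD}, where contraction rates with a growing number of factors are proved under sparsity assumptions; and Kessler, Hoff and Dunson \cite{KHD}, where the priors of selected margins are prescribed. Theorem \ref{thm_latent} shows that having Dirichlet priors on the margins does not by itself protect their posteriors.

\medskip\noindent
{\bf Repeated questions.} Suppose a survey has $m$ independent yes/no questions, each answer being equally likely. Each question is asked twice and is always answered the same way. Then $q=r=2$ and $H(p)=\log2$. For $R\le\log2$, the coupling $\pi_R$ gives $x\ne y$ with the probability $a\le1/2$ solving $H(a,1-a)=\log2-R$. In the setting of Theorem \ref{thm_main}, the posterior becomes certain that a fraction $a/3$ of the population contradicts itself on the first question, although no respondent does. At $R=0$ this fraction is $1/6$.

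The prior induced on $\nu^1$ is the table prior for two factors. For fixed $w$, an analyst who discarded the other questions would therefore be consistent, by \cite{LS}. The error comes entirely from including factors which are independent of those of interest.

\medskip\noindent
{\bf Check digits.} Let $p$ be uniform on the points of $S^r$ whose coordinates sum to $0$ modulo $q$. No two of these are adjacent, and $H(p)=(r-1)\log q$. With $r>1/\epsilon$, Theorem \ref{thm_tuning} covers the whole range $k\ll n\le q^{(1-\epsilon)k}$.

\medskip\noindent
{\bf A rare class.} Suppose $99\%$ of a population answer each question `yes' with probability $0.1$, and $1\%$ do so with probability $0.95$, independently across questions. The true proportion of `yes' is $0.1085$. The rare class has the smaller diversity, so in the setting of Theorem \ref{thm_latent} the posterior concentrates at $0.95$. By varying the three numbers, the error can be brought arbitrarily close to $1$.

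\medskip\noindent
{\it Discussion.} A draw from the prior is the discounted occupation measure of one path in the table, and under the posterior this path must pass through every observation. In a sparse table, travelling from one observation to the next takes order $k$ steps and time of order $k/n$. The mass of $\nu$ then lies on the cells between observations, which are crossovers of the two endpoints. The posterior favors short tours, and this selects the coupling $\pi_R$. Also, nearly all the mass is spent on the first observations visited, whose number is of order $n/k$. With latent classes, the tour begins where its steps are shortest, namely in the least diverse class.

We have not treated $k$ of order $n$ or larger, classes of equal diversity, or other generators on the individual factors.

\section{Proof of Theorem \ref{thm_main}}
\label{sec_proof}

We first collect five facts. Throughout, $\epsilon\in(0,1)$ is fixed, $J=\lfloor(1-\epsilon)n\rfloor$, and $\beta=\log(n/\theta)$. Under \eqref{A}, $\beta\to\infty$. Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on $\epsilon$ and other fixed parameters, and may change from line to line. Inequalities are asserted for large $n$.

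\vskip .1cm
{\it Fact 1.} The variables $-\log(1-X_j)$ are i.i.d. exponential with rate $\theta$. Using them as holding times for $(T_j)$ gives a stationary continuous-time chain $Z$ with generator $G$, and
$$\nu=\int_0^\infty e^{-t}\delta_{Z_t}\,dt$$
(cf. \cite{BC}, \cite{DLS}). The $k$ coordinates of $Z$ are independent. In time $t$, a coordinate moves to a given other level with probability $\alpha_t=(1-e^{-qwt})/q$. So the transition probability between two cells at distance $d$ is
$$F_t(d)=\alpha_t^d\,\big(1-(q-1)\alpha_t\big)^{k-d}.$$
Put $\rho_\lambda(d)=\int_0^\infty e^{-\lambda t}F_t(d)\,dt$, so that $\lambda\rho_\lambda(d(x,y))=(I-G/\lambda)^{-1}_{xy}$.

\vskip .1cm
{\it Fact 2.} In the Bayesian model we may take $Y_i=Z_{\tau_i}$, with $\tau_i$ i.i.d. standard exponential and independent of $Z$. Let $\sigma$ be the permutation, called the order, for which $t_j=\tau_{\sigma_j}$ increases in $j$. Set $t_0=0$ and $t_{n+1}=\infty$. Gap $j$ is the interval $[t_j,t_{j+1}]$. Its duration, its mass and, for $1\le j<n$, its length are
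$$\Delta_j=t_{j+1}-t_j,\qquad a_j=e^{-t_j}-e^{-t_{j+1}}\le\Delta_j,\qquad d_j=d(Y_{\sigma_j},Y_{\sigma_{j+1}}).$$
Set $d_0=0$. A priori, $\sigma$ is uniform and $\Delta_j$ is exponential with rate $n-j$, for $0\le j<n$, all independently. By Bayes' rule,
\begin{equation}
\label{order}
\Pi_n(\sigma)\ \propto\ \prod_{j=1}^{n-1}\rho_{n-j}(d_j).
\end{equation}
Up to a constant, these weights are the summands in the moment formula of \cite[Section 3]{LS}.

Given the data and $\sigma$, the durations are independent. Here $\Delta_0$ is exponential with rate $n$, and $\Delta_j$ has density proportional to $e^{-(n-j)t}F_t(d_j)$ for $1\le j<n$. Given also the durations, the paths of the different coordinates over the different gaps are independent. On gaps $1,\ldots,n-1$ they are bridges, and on gap $n$ they run freely from $Y_{\sigma_n}$.

\vskip .1cm
{\it Fact 3.} The function $t^{-d}F_t(d)$ is nonincreasing, with limit $w^d$ at $0$. Since $e^{\theta t}e^{tG}=e^{\theta tQ}$, the function $e^{\theta t}t^{-d}F_t(d)$ is a power series with nonnegative coefficients, and so is nondecreasing. Hence
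\begin{equation}
\label{rho}
\frac{w^dd!}{(\lambda+\theta)^{d+1}}\le\rho_\lambda(d)\le\frac{w^dd!}{\lambda^{d+1}},\qquad\text{where}\quad e^{-qk}\theta^d\le w^dd!\le\theta^d.
\end{equation}
By monotonicity of the likelihood ratios, the law with density proportional to $e^{-\lambda t}F_t(d)$ lies stochastically between the Gamma laws of shape $d+1$ and rates $\lambda+\theta$ and $\lambda$. In particular,
\begin{equation}
\label{laplace}
\Big(\frac{n-j}{n-j+1}\Big)^{d_j+1}\le\E_n[e^{-\Delta_j}|\sigma]\le\Big(\frac{\theta+n-j}{\theta+n-j+1}\Big)^{d_j+1},\qquad
\E_n[e^{-t_{J+1}}|\sigma]\le\frac{\theta+n-J}{\theta+n+1}.
\end{equation}
Also $\E_n[e^{\epsilon n\Delta_j/2}|\sigma]\le2^{k+1}$ for $j\le J$. So if $\log n=O(k)$, there is a constant $C_0$ such that
\begin{equation}
\label{maxgap}
\Pi_n\Big(\max_{0\le j\le J}\Delta_j>C_0k/n\ \Big|\ \sigma\Big)\le n2^{k+1}e^{-C_0\epsilon k/2}\to0.
\end{equation}
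These bounds hold for all data, all $\sigma$ and all $w>0$.

\vskip .1cm
{\it Fact 4.} Assume \eqref{A}. Let $\psi_j(d)=\log(n\rho_{n-j}(d))$ and $z_j=\log(n/(n-j))$. By \eqref{order}, $\log\Pi_n(\sigma)=\sum_j\psi_j(d_j)$ up to an additive constant. Uniformly in $1\le j,j'\le J$ and $0\le d\le k$,
\begin{align}
\psi_j(d)&=-\beta d+O(k),\label{psi1}\\
\psi_{j'}(d)-\psi_j(d)&=(1+o(1))(d+1)(z_{j'}-z_j).\label{psi2}
\end{align}
The first estimate follows from \eqref{rho}. For the second, $-\partial_\lambda\log\rho_\lambda(d)$ is the mean of the law in Fact 3, and so lies between $(d+1)/(\lambda+\theta)$ and $(d+1)/\lambda$. Integrate between $n-j'$ and $n-j$, where $\lambda\ge\epsilon n$.

\vskip .1cm
{\it Fact 5.} The type of $(x_1,\ldots,x_l)\in\XX^l$ is the empirical law of $(x_1^b,\ldots,x_l^b)$ over $b\le m$. If $\eta=p^{\otimes m}$, then for distinct indices and any set $\mathcal F$ of laws,
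\begin{equation}
\label{types}
\PP\big(\text{type of }(Y_{i_1},\ldots,Y_{i_l})\in\mathcal F\big)\le(m+1)^{q^{rl}}\exp\Big(-m\inf_{\xi\in\mathcal F}\KL(\xi\,|\,p^{\otimes l})\Big).
\end{equation}
For this bound and Pinsker's inequality $\KL(\xi|\xi')\ge\|\xi-\xi'\|^2/2$, see \cite[Ch. 11]{CT}.

We also use two inequalities for a function $V$ of $M$ independent variables \cite[Chs. 3 and 6]{BLM}. If changing one variable changes $V$ by at most $a$, then $\PP(|V-\EE V|\ge t)\le2e^{-2t^2/(Ma^2)}$ (bounded differences). If $V$ is $1$-Lipschitz in each variable, then $\Var V$ is at most the sum of their variances (Efron--Stein).

\medskip\noindent
{\bf Proof of Proposition \ref{prop_dense}.}
Note that \eqref{A} holds. We first show that
\begin{equation}
\label{fewsteps}
\Pi_n\Big(\sum_{j\le J}d_j>\epsilon^2n\Big)\to0.
\end{equation}
Every rearrangement $(x_1,\ldots,x_n)$ of the data comes from the same number of orders. Its posterior probability is therefore proportional to the weight $\prod_{j<n}K_j(x_j,x_{j+1})$, where, with $\lambda=n-j$,
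$$K_j=(I-G/\lambda)^{-1}=\frac{\lambda}{\lambda+\theta}\sum_{i\ge0}\Big(\frac{\theta}{\lambda+\theta}\Big)^iQ^i$$
is a stochastic matrix. As $\theta\le n$, we have $\prod_{\lambda=1}^{n-1}\lambda/(\lambda+\theta)\ge4^{-n}$. By \eqref{rho}, a rearrangement listing equal values consecutively has weight at least $4^{-n}e^{-(\beta+C)kL}$. On the other hand, for $j\le J$,
$$\sum_yK_j(x,y)e^{\beta d(x,y)/2}\le\sum_{i\ge0}\big(e^{-\beta/2}/\epsilon\big)^i\le2.$$
So the rearrangements in \eqref{fewsteps} have total weight at most $L2^ne^{-\beta\epsilon^2n/2}$. As $kL=o(n)$ and $\beta\to\infty$, \eqref{fewsteps} follows.

Now condition on an order with $\sum_{j\le J}d_j\le\epsilon^2n$. Let $\mathcal J$ be the set of $1\le j\le J$ with $d_j=0$ and $Y_{\sigma_j}\in B$, and let $V=\sum_{j\in\mathcal J}a_j$. Then $|\mathcal J|\ge n(\hat\eta(B)-2\epsilon)-1$. Since $a_j=e^{-t_j}(1-e^{-\Delta_j})$, \eqref{laplace} gives, for $j\in\mathcal J$,
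$$\E_n[a_j|\sigma]\ge e^{-\epsilon}\,\frac{n-j+1}{n+1}\cdot\frac1{\theta+n-j+1}=\frac{e^{-\epsilon}-o(1)}n.$$
Thus $V$ has mean at least $\hat\eta(B)-3\epsilon-o(1)$. It is $1$-Lipschitz in each of $\Delta_0,\ldots,\Delta_J$, so by Facts 3 and 5 its variance is at most
$$\sum_{j=0}^J\frac{(d_j+1)(d_j+2)}{(\epsilon n)^2}=O(k/n).$$
Given the durations, $Z$ is constant on a gap $j\in\mathcal J$ with probability at least $e^{-\theta\Delta_j}$. Hence $(V-\nu(B))^+$ has mean at most $\theta\sum_{j\in\mathcal J}\E_n[\Delta_j^2|\sigma]=O(\theta/n)$.

Together, these bounds give $\E_n(\hat\eta(B)-\nu(B))^+\le3\epsilon+o(1)$, uniformly in $B$. Apply this also to the complement of $B$, and let $\epsilon\downarrow0$. \qed

\medskip
For sparse tables, the following proposition reads off the margins from the types of consecutive observations.

\begin{prop}
\label{prop_transfer}
Assume \eqref{A} and $\log n=O(k)$. Let $\pi$ be a law on $S^r\times S^r$, $\delta\in(0,1)$, and $1\le J'\le J$. Suppose that, for the given data and order $\sigma$, there is a set $\mathcal N$ of at most $\delta n/k$ gaps with the following property. Among the pairs $j,j'\in\{1,\ldots,J'\}\setminus\mathcal N$ with $|j-j'|\ge2$, all but at most $\delta(n/k)^2$ are such that the type of $(Y_{\sigma_j},Y_{\sigma_{j+1}},Y_{\sigma_{j'}},Y_{\sigma_{j'+1}})$ is within $\delta$ of $\pi\otimes\pi$. Then
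$$\frac1m\sum_{b=1}^m\E_n\big[\|\nu^b-\Phi(\pi)\|\,\big|\,\sigma\big]\le C\sqrt\delta+2\E_n[e^{-t_{J'+1}}|\sigma]+o(1),$$
where $C$ does not depend on $\delta$, and $C$ and $o(1)$ are uniform in the data and $\sigma$.
\end{prop}

\begin{proof}
Condition also on the durations. By \eqref{maxgap}, we may assume $a_j\le\Delta_j\le C_0k/n$ for $j\le J$. Write
$$\nu^b-\Phi(\pi)=\sum_{j=0}^n\int_{t_j}^{t_{j+1}}e^{-t}\big(\delta_{Z^b_t}-\Phi(\pi)\big)\,dt.$$
The terms with $j=0$ or $j>J'$ have total norm at most $2a_0+2e^{-t_{J'+1}}$. Below, sums run over $1\le j\le J'$.

Consider the bridge of one coordinate over a duration $\Delta$. If its endpoints agree, it has no jump with probability at least $e^{-(q-1)w\Delta}$. If they differ, it has exactly one jump with probability $w\Delta e^{-(q-1)w\Delta}/\alpha_\Delta\ge e^{-(q-1)w\Delta}$, and the time of this jump is then uniform. In our case $w\Delta_j\le C_0\theta/n\to0$, and $e^{-t}$ is constant on each gap up to a factor $1+o(1)$.

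Fix $u\in S^r$, let $\phi(x,y)=\Phi(\delta_{(x,y)})(u)$, and let $V_j^b$ be the mass which gap $j$ contributes to $\nu^b(u)$. By the last paragraph, $V_j^b$ has mean
$$a_j\big(\phi(Y^b_{\sigma_j},Y^b_{\sigma_{j+1}})+o(1)\big).$$
For fixed $b$ these variables are independent, so their sum has variance at most $\sum a_j^2\le C_0k/n$.

It remains to bound $\sum_ja_jf_j(b)$, where $f_j(b)=\phi(Y^b_{\sigma_j},Y^b_{\sigma_{j+1}})-\Phi(\pi)(u)$. We have
$$\frac1m\sum_b\Big(\sum_ja_jf_j(b)\Big)^2=\sum_{j,j'}a_ja_{j'}\cdot\frac1m\sum_bf_j(b)f_{j'}(b).$$
The function $\phi-\Phi(\pi)(u)$ is bounded by $1$ and has mean zero under $\pi$. So the inner average is at most $\delta$ when the type is within $\delta$ of $\pi\otimes\pi$, and at most $1$ always. The pairs meeting $\mathcal N$ have total weight $\sum a_ja_{j'}\le2C_0\delta$. Those with $|j-j'|\le1$ have weight at most $3C_0k/n$, and the remaining exceptional pairs have weight at most $C_0^2\delta$. The display is thus at most $C\delta+o(1)$. Apply the Cauchy--Schwarz inequality and sum over $u$.
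\end{proof}

\noindent
{\bf Proof of Theorem \ref{thm_main}.}
Suppose first that $R>H(p)$, and choose $H'$ with $H(p)<H'<R$. At most $e^{mH'}$ cells have $\eta(x)\ge e^{-mH'}$. By bounded differences, an observation falls outside these cells with probability at most $e^{-cm}$. Hence $\EE L\le e^{mH'}+ne^{-cm}=o(n/k)$. Proposition \ref{prop_dense} and the law of large numbers give $\nu^1\rightsquigarrow p=\Phi(\pi_R)$.

Now let $R\le H(p)$, so that $n=e^{mR+o(m)}$ and $\mathcal I(\pi_R)=R$. Fix $\delta\in(0,1)$. We will verify the hypothesis of Proposition \ref{prop_transfer} with $\pi=\pi_R$ and $J'=J$. All laws below are supported on powers of $\supp p$, where relative entropy with respect to powers of $p$ is continuous.

Let $\xi$ be a law on quadruples whose first and last pairs have laws $\xi'$ and $\xi''$. Then
$$\KL(\xi\,|\,p^{\otimes4})=\mathcal I(\xi')+\mathcal I(\xi'')+\KL(\xi\,|\,\xi'\otimes\xi'').$$
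By continuity and Pinsker's inequality, there is $\delta_1\in(0,\delta/4)$ such that the right side is at least $2R+\delta^2/16$ whenever $\xi',\xi''$ are within $\delta_1$ of $\pi_R$ and $\|\xi-\pi_R\otimes\pi_R\|>\delta$. Call an ordered pair of distinct indices regular if the type of the two observations is within $\delta_1$ of $\pi_R$. Consider the quadruples of distinct indices which consist of two regular pairs, but whose type is not within $\delta$ of $\pi_R\otimes\pi_R$. By \eqref{types}, their expected number is at most
$$n^4e^{-m(2R+\delta^2/16)+o(m)}\le n^2e^{-cm}.$$
So whp there are at most $\delta(n/k)^2$ of them.

Let $\mathcal N$ be the set of gaps $1\le j\le J$ for which $(\sigma_j,\sigma_{j+1})$ is not regular. To bound its size, note that by compactness and the uniqueness of $\pi_R$ there is $\gamma>0$ with the following property. Every law $\xi$ on pairs which has marginals within $\gamma$ of $p$, $\bar d(\xi)\le D(R)+2\gamma$ and $\mathcal I(\xi)\le R+\gamma$ is within $\delta_1$ of $\pi_R$. So each $j\in\mathcal N$ satisfies one of the following:
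\begin{enumerate}
\item[(i)] the type of $Y_{\sigma_j}$ or of $Y_{\sigma_{j+1}}$ is not within $\gamma$ of $p$;
\item[(ii)] the type $\xi$ of $(Y_{\sigma_j},Y_{\sigma_{j+1}})$ has $\mathcal I(\xi)>R+\gamma$;
\item[(iii)] $d_j>(D(R)+2\gamma)m$.
\end{enumerate}
By \eqref{types}, the expected numbers of observations as in (i) and of ordered pairs as in (ii) are at most $ne^{-cm}$. So whp, for every $\sigma$, cases (i) and (ii) account for at most $\delta n/(2k)$ gaps. By Lemma \ref{lem_long}, at the end of the section, case (iii) accounts for $O(n/m^2)$ gaps, whp and outside a set of orders of posterior probability $o(1)$.

Proposition \ref{prop_transfer} therefore applies. The prior and $\eta$ are invariant under permutations of the blocks, so together with \eqref{laplace} it gives
$$\EE\,\E_n\|\nu^1-\Phi(\pi_R)\|=\EE\,\frac1m\sum_b\E_n\|\nu^b-\Phi(\pi_R)\|\le C\sqrt\delta+2\epsilon+o(1).$$
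Let $n\to\infty$, then $\delta\downarrow0$, and then $\epsilon\downarrow0$. \qed

\medskip
It remains to control the long gaps. Knowing that the whole tour is nearly shortest would not be enough, since a set of order $n/k$ gaps can carry most of the mass. We need short connections inside every moderately large subset of the data.

\begin{lemma}
\label{lem_near}
Let $\eta=p^{\otimes m}$, $(\log n)/m\to R\in(0,\infty)$, $\gamma>0$, and $s=\lceil n/m^6\rceil$. Whp, every set of $s$ indices contains a pair $i\ne i'$ with $d(Y_i,Y_{i'})\le(D(R)+\gamma)m$.
\end{lemma}

\begin{proof}
Write $D=D(R)$. Choose $R'\in(0,R)$ with $D(R')<D+\gamma/3$, and let $\pi=\pi_{R'}$. For $x,y\in\supp\eta$, let
$$\chi(x,y)=\prod_{b=1}^m\frac{\pi(x^b,y^b)}{p(x^b)p(y^b)}$$
if this product is at most $s$ and $d(x,y)\le(D+\gamma/3)m$. Otherwise let $\chi(x,y)=0$. Then $\chi$ is symmetric and $\EE\chi(x,Y_1)\le1$. As $(\log s)/m\to R>\mathcal I(\pi)$, the law of large numbers under $\pi^{\otimes m}$ gives $\EE\chi(Y_1,Y_2)\to1$.

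Given $Y_1,\ldots,Y_s$, form a graph by joining each pair $i,i'$ independently with probability $\chi(Y_i,Y_{i'})/(4s)$. Given an edge and its two observations, the expected number of other edges touching it is at most $1/2$. So the expected number of isolated edges is at least $(1-o(1))\binom s2/(8s)\ge s/20$. There are never more than $s/2$ isolated edges. Hence, with probability at least $1/20$, there are at least $v=\lceil s/40\rceil$ of them.

Let $V$ be the least total distance of $v$ disjoint pairs among $Y_1,\ldots,Y_s$. We have shown that $\PP(V\le(D+\gamma/3)mv)\ge1/20$. Now $V$ is a function of $sm$ independent blocks, and changing one block changes it by at most $r$. By bounded differences,
$$\PP\big(|V-\EE V|\ge\gamma mv/3\big)\le2e^{-csm}.$$
It follows first that $\EE V\le(D+2\gamma/3)mv$, and then that $\PP(V>(D+\gamma)mv)\le2e^{-csm}$. So a given set of $s$ indices lacks the desired pair with probability at most $2e^{-csm}$. There are only $\binom ns\le(em^6)^s=e^{o(sm)}$ such sets.
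\end{proof}

The joining step in the next proof is the elementary undirected case of the Gallai--Milgram bound on path covers \cite{GM}.

\begin{lemma}
\label{lem_long}
In the setting of Theorem \ref{thm_main}, let $R<\infty$ and $\gamma>0$. Call gap $j$ long if $d_j>(D(R)+2\gamma)m$. For some $C$, the posterior probability that more than $Cn/m^2$ of the gaps $1,\ldots,J$ are long tends to $0$ in $\PP$-probability.
\end{lemma}

\begin{proof}
If $R=0$, then $\EE d(Y_1,Y_2)=D(0)m$. By bounded differences, the chance that any two observations are far enough apart to form a long gap is at most $n^2e^{-cm}\to0$.

Let $R>0$, so that $\log n$ has order $m$, and suppose the conclusion of Lemma \ref{lem_near} holds. Put $W=\lceil n/m^3\rceil$. A window is a set of $W$ consecutive positions in $\{2,\ldots,J\}$. It has $W-1$ inner gaps and two boundary gaps. Fix a window and an integer $\ell\ge W/m^2$. Let $\sigma$ be an order for which exactly $\ell$ inner gaps are long.

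Cut the window at these gaps into $\ell+1$ strings. While at least $s$ strings remain, pick one end of each. Two of these ends are within distance $(D(R)+\gamma)m$, and we join their strings at these ends, reversing a string if necessary. When fewer than $s$ strings remain, concatenate them and put the result back in the window. Making all choices by a fixed rule, we obtain an order $\sigma'$.

Of the $\ell$ new links, at most $s$ are longer than $(D(R)+\gamma)m$. The new links and new boundary gaps are therefore shorter in total than the long gaps and old boundary gaps, by at least
$$\gamma m\ell-(s+2)k\ge\gamma m\ell/2,$$
since $s/\ell=O(1/m)$. We apply \eqref{psi1} to these $\ell+2$ gaps. Every other inner gap keeps its length and moves by at most $W$ positions. By \eqref{psi2}, these moves change the logarithm of the weight by $O(W\cdot kW/n)=O(\ell)$ in total. Thus
$$\log\frac{\Pi_n(\sigma')}{\Pi_n(\sigma)}\ge\beta\gamma m\ell/2-O(m\ell).$$

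We can recover $\sigma$ by cutting the window of $\sigma'$ in $\ell$ places, then permuting and orienting the pieces. So each $\sigma'$ comes from at most $W^\ell(\ell+1)!\,2^{\ell+1}\le n^{3\ell}=e^{O(m\ell)}$ such orders. As $\beta\to\infty$, the posterior probability of exactly $\ell$ long inner gaps is at most $e^{-\ell}$, uniformly in the window and in $\ell\ge W/m^2$.

Cover all but fewer than $W$ positions of $\{2,\ldots,J\}$ by at most $m^3$ disjoint windows. Outside an event of posterior probability at most $2m^3e^{-W/m^2}=o(1)$, each has fewer than $W/m^2$ long inner gaps. The number of long gaps is then at most $mW+m^3+W+1=O(n/m^2)$.
\end{proof}

\section{Proofs of Theorems \ref{thm_latent} and \ref{thm_tuning}}
\label{sec_proof2}

\noindent
{\bf Proof of Theorem \ref{thm_latent}.}
Generate the data with i.i.d. class labels $h(i)$. The labels enter only the analysis, not the posterior. Take $\epsilon=\omega_1/4$ and $J'=\lfloor\epsilon n\rfloor-1$. Whp, class $1$ has at least $3\epsilon n+1$ members. Since $\log n=o(k)$, bounded differences and a union bound show that whp the type of any four distinct observations is within $o(1)$ of the product of their class laws, uniformly. We assume both properties. Then $d(Y_i,Y_{i'})=k(g_{h(i)h(i')}+o(1))$ for $i\ne i'$, where
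$$g_{hh'}=1-\sum_up_h(u)p_{h'}(u)=\frac{g_h+g_{h'}}2+\frac12\sum_u\big(p_h(u)-p_{h'}(u)\big)^2.$$
Choose $\kappa>0$ such that $|g_h-g_{h'}|\ge\kappa$ and $g_{hh'}\ge(g_h+g_{h'})/2+\kappa$ whenever $h\ne h'$.

For an order $\sigma$, let $M$ be the number of observations outside class $1$ in the first $J'+1$ positions. We claim that, for some constant $C_1$,
\begin{equation}
\label{claimM}
\Pi_n(M\ge C_1\beta)\to0.
\end{equation}

Let $\sigma'$ be obtained by sorting the first $J$ positions by increasing label, preserving the order within each class. Suppose the labels in the first $J$ positions of $\sigma$ form $\ell$ maximal runs, with labels $h_1,\ldots,h_\ell$. For an observation $i$ in these positions, let $\zeta_i$ be the value of $z_j$ at its new position minus the value at its old one. Let $e_i$ and $e_i'$ be its distances to its successors in $\sigma$ and $\sigma'$, and put $\Lambda=\sum_i|\zeta_i|$.

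If $i$ is not last in its run, it keeps its successor. By \eqref{psi2}, its term in $\sum_j\psi_j(d_j)$ changes by $k(g_{h(i)}+o(1))\zeta_i$. For the $\ell$ run ends we use \eqref{psi1}, and note that $|\zeta_i|\le\log(1/\epsilon)$. This gives
\begin{equation}
\label{sort}
\log\frac{\Pi_n(\sigma')}{\Pi_n(\sigma)}\ge k\sum_ig_{h(i)}\zeta_i-o(k)\Lambda+\beta\sum_{\text{run ends }i}(e_i-e_i')-O(k\ell).
\end{equation}

We bound the two sums in turn. The sorting can be done by adjacent transpositions, each moving a higher label from some position $j$ to $j+1$ and a lower label the opposite way. Such a step adds at least $\kappa(z_{j+1}-z_j)$ to the first sum and at most $2(z_{j+1}-z_j)$ to $\Lambda$. So the first sum is at least $\kappa\Lambda/2$. Also, the first $J$ positions hold at least $2\epsilon n$ members of class $1$. Each observation counted by $M$ thus moves at least $\epsilon n$ positions later, whence $\Lambda\ge\epsilon M$.

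In $\sigma$, each of the first $\ell-1$ run ends is followed by a member of another class. In $\sigma'$, all but at most $N$ run ends are followed by a member of their own class. Summing over run ends,
$$\frac1k\sum e_i\ge\sum_{a=1}^\ell g_{h_a}-1+\kappa(\ell-1)-o(1)\ell,\qquad
\frac1k\sum e_i'\le\sum_{a=1}^\ell g_{h_a}+N+o(1)\ell.$$
As $\beta\to\infty$, the right side of \eqref{sort} is at least
$$\kappa\epsilon kM/4+\kappa\beta k\ell/4-C\beta k.$$
With $C_1=4C/(\kappa\epsilon)$, this is at least $\kappa\beta k\ell/4$ when $M\ge C_1\beta$. The order $\sigma$ is determined by $\sigma'$ and the sequence of its first $J$ labels, and at most $(Nn)^\ell$ such sequences have $\ell$ runs. Hence
$$\Pi_n(M\ge C_1\beta)\le\sum_{\ell\ge1}\big(Nne^{-\kappa\beta k/4}\big)^\ell\to0,$$
which is \eqref{claimM}.

When $M<C_1\beta$, let $\mathcal N$ consist of the gaps $1\le j\le J'$ with an endpoint outside class $1$. Then $|\mathcal N|\le2C_1\beta=o(n/k)$. So Proposition \ref{prop_transfer} applies for every fixed $\delta$, with $\pi=p_1\otimes p_1$ and $\Phi(\pi)=p_1$. Finally, $d_j\ge g_1k/2$ for all $1\le j<n$, so by \eqref{laplace},
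$$\E_n[e^{-t_{J'+1}}|\sigma]\le\Big(1+\frac1{\theta+n}\Big)^{-g_1kJ'/2}\le e^{-ck}.$$
The factors are exchangeable, so $\EE\,\E_n\|\nu^1-p_1\|\le C\sqrt\delta+o(1)$. Let $\delta\downarrow0$. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{thm_tuning}.}
The assumptions give $\log n=O(k)$ and $m\to\infty$. Choose $H'$ with $\limsup(\log n)/m<H'<H(p)$. For $\gamma\in(0,1/2)$, call two cells close if they differ in fewer than $\gamma m$ blocks. A cell is close to at most $\exp(m[H(\gamma,1-\gamma)+\gamma r\log q])$ cells. Fix $\gamma$ so small that $ne^{-mH'}$ times this number is at most $e^{-cm}$.

The expected number of pairs $i\ne i'$ with $Y_i,Y_{i'}$ close and $\eta(Y_{i'})\le e^{-mH'}$ is then at most $ne^{-cm}$. By bounded differences, so is the expected number of $i'$ with $\eta(Y_{i'})>e^{-mH'}$. Hence whp, for every order, at most $n/k^2$ gaps have close endpoints. This event does not involve $w$. We assume it holds, and let $w>0$ be arbitrary.

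Condition on the order and the durations. Consider a one-coordinate bridge of duration $\Delta$, at time $t$ from its start. All one-coordinate transition probabilities in time $t$ are at least $\alpha_t$, and the diagonal ones are at least $1/q$. As $\alpha$ is increasing and concave, we obtain the following.
\begin{enumerate}
\item[(a)] If the endpoints differ and $\Delta/3\le t\le2\Delta/3$, each of the two endpoint levels has probability at least $\alpha_{\Delta/3}/(q\alpha_\Delta)\ge1/(3q)$.
\item[(b)] If $t$ and $\Delta-t$ are at least $1/(3w)$, every level has probability at least $(1-e^{-q/3})^2/q^2$. This also holds on the last, infinite gap.
\end{enumerate}
In either case no level has probability above $1-c_0$, where $c_0>0$ depends only on $q$. The coordinates are independent, and given the others in a block, at most one level of this coordinate puts the block in $\supp p$. So the block lies outside $\supp p$ with probability at least $c_0$.

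Let $\Delta_j'=\min\{\Delta_j,1\}$. As $a_j\le e^{-t_j}\Delta_j'$, the interval $[t_j+\Delta_j'/3,\,t_j+2\Delta_j'/3]$ has mass at least $a_j/6$ under $e^{-t}dt$. Call gap $j\ge1$ useful if either $\Delta_j\le1$ and its endpoints are not close, or $\Delta_j'\ge1/w$. On this interval of a useful gap, (a) or (b) applies in at least $\gamma m$ blocks. Therefore
$$\frac1m\sum_b\E_n\big[\nu^b(S^r\setminus\supp p)\big]\ge\frac{\gamma c_0}6\,\E_n\sum_{j\text{ useful}}a_j.$$
We show that the last expectation is at least $1/4-o(1)$, uniformly in $w$. Note that $\E_na_0=1/(n+1)$.

If $\theta>n$, then $1/w<qk/n\le1$. A gap $j\ge1$ which is not useful then has $\Delta_j<1/w$ and close endpoints. Such gaps have total mass at most $q/k$, so the expectation is $1-o(1)$.

If $\theta\le n$, take $\epsilon=1/2$. By \eqref{laplace}, the gaps $0,\ldots,J$ have expected total mass at least $(J+1)/(2n+1)\ge1/4$. By \eqref{maxgap}, with posterior probability $1-o(1)$ they all have duration at most $C_0k/n\le1$. On that event, those among $1,\ldots,J$ which are not useful have close endpoints, and their total mass is at most $C_0/k$. This completes the proof. \qed

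\end{document}
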